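# Learning Corner Plots of Parameter Regions under Log-Concave Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many random draws from a parameter region are needed to plot it two coordinates at a time? Montiel Olea and Nesbit (2021) show that order $d/\epsilon$ inside draws learn the tightest band around a $d$-dimensional region with misclassification error $\epsilon$. This paper finds the worst-case cost, up to logarithmic factors, of replacing the band by convex two-dimensional panels when the draws are i.i.d. and log-concave. Let $G$ be the graph of plotted pairs, and let

$$\Gamma(G)=\max_{F\subseteq G}\Big(\sum_{ij\in F}(\deg_F i\cdot\deg_F j)^{-1/3}\Big)^{3/2}.$$

For small $\epsilon$, any algorithm that sees only the draws and must stay inside the true panels needs order $\Gamma(G)\epsilon^{-3/2}$ draws, even for uniform sampling from convex bodies. Reporting the convex hull in each panel attains this bound, up to logarithmic factors, for every log-concave distribution. The full corner plot therefore costs about $d^2\epsilon^{-3/2}$ draws, whereas adding up the panels' worst-case errors gives $d^3\epsilon^{-3/2}$. The proof combines graph containers with the Prékopa inequality. (JEL-Classification: C1, C15)

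## 1 Introduction

Identified sets, confidence sets and credible sets are often described by drawing points from them at random. Montiel Olea and Nesbit (2021) (henceforth MON) treat this practice as a learning problem. Their target is the tightest band containing a region $\lambda(S)\subseteq\mathbb R^d$. They prove that order $(d+\ln(1/\delta))/\epsilon$ inside draws give misclassification error below $\epsilon$ with probability $1-\delta$. This order cannot be improved, and sharp constants follow from the scenario theory of Campi and Garatti (2008).

What can be improved is the summary. A band does not show which short-run responses to a shock are compatible with which long-run responses. The usual remedy is a *corner plot*, an array of panels that each show the region's projection on two coordinates. This paper asks how far the guarantee for bands extends to such plots.

Some restriction on the sampler is needed, since convex sets in the plane have infinite VC dimension, as MON point out. We assume that the draws are log-concave. This covers uniform draws from a convex set, Gaussian draws truncated to a Wald ellipse, and all their affine images.

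**The cost of many panels:** The convex hull of $M$ uniform draws from a disc misses mass of order $M^{-2/3}$ (Rényi and Sulanke (1964); Bárány and Larman (1988)). An argument that adds up worst-case errors over $N$ panels therefore asks for at least order $(N/\epsilon)^{3/2}$ draws. For the full corner plot this is $d^3\epsilon^{-3/2}$.

We show that the answer depends on how the panels share coordinates. For every graph $G$ of panels, Theorem 1 constructs convex regions on which any inside learner needs order $\Gamma(G)\epsilon^{-3/2}$ draws, for small $\epsilon$. Theorem 2 shows that, up to logarithmic factors, no log-concave distribution is harder. Ignoring those factors, the full corner plot costs $d^2\epsilon^{-3/2}$. The $d-1$ panels of consecutive coordinates cost $d^{3/2}\epsilon^{-3/2}$, while the $d-1$ panels that pair one coordinate with each of the others cost only $d\epsilon^{-3/2}$.

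**Earlier work:** For a single convex hull, the missed mass is governed by the *wet part*, the union of the halfspaces of small probability (Bárány and Larman (1988); Bárány et al. (2020)). We use this idea in both bounds. The new difficulty is to measure the union of the wet parts of many overlapping projections. Learning a whole convex body takes exponentially many draws (Kur, Dagan and Rakhlin (2019)), which is one reason to settle for panels. Intersections of projected hulls also arise in the log-concave graphical models of Kubjas et al. (2022). We are not aware of earlier sample complexity bounds that account for the overlap between panels.

The upper bound rests on a polyhedral approximation result, Theorem 3, for convex sets defined by pairwise constraints. De, Nadimpalli and Servedio (2023) study such approximations for general convex sets under Gaussian measure, where $2^{\Omega(\sqrt d)}$ facets can be necessary. Our proof adapts the container algorithm of Kleitman and Winston (1982). Falgas-Ravry et al. (2021) earlier used containers to approximate hereditary bodies by boxes.

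**Outline:** Section 2 gives the definitions and results. Section 3 applies them to common choices of panels. Section 4 concludes. The proofs are in Appendix A.

## 2 Theory

Let $K=\lambda(S)\subseteq\mathbb R^d$ be the parameter region. The econometrician observes i.i.d. draws $X_m=\lambda(\theta_m)$, $m=1,\dots,M$, with law $P$.

**Assumption 1.** *$P(K)=1$, and $P$ is log-concave: it has a log-concave density on some affine subspace of $\mathbb R^d$.*

The coordinates may be arbitrarily correlated, and the covariance matrix may be singular. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Learning $[K]_G$ from the inside

Let $G$ be a simple graph on $\{1,\dots,d\}$ with $N\geqslant1$ edges and no isolated vertices. We identify graphs with their edge sets. For $e=ij$, write $x_e=\pi_e x=(x_i,x_j)$. The *$G$-plot* of $K$ is

$$[K]_G\equiv\{x\in\mathbb R^d \mid x_e\in\overline{\operatorname{conv}}(\pi_eK)\text{ for all }e\in G\}.$$

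It contains $K$ and lies in the tightest band around $K$. The *hull algorithm* reports $[\{X_1,\dots,X_M\}]_G$.

**Definition 1.** *An algorithm maps $M$ draws, possibly with extra randomness, to a set $\widehat\lambda_M\subseteq\mathbb R^d$ whose indicator is jointly measurable. It* $(\epsilon,\delta)$-learns $[K]_G$ from the inside *under $P$ if, with probability at least $1-\delta$,*

$$\widehat\lambda_M\subseteq[K]_G\qquad\text{and}\qquad P\big([K]_G\setminus\widehat\lambda_M\big)<\epsilon .$$

The second condition is the misclassification criterion of MON. The first rules out the trivial report $\mathbb R^d$. The hull algorithm always satisfies it, just as the band of the draws always lies in the true band.

**Definition 2.** *For $F\subseteq G$ let*

$$r(F)\equiv\sum_{ij\in F}(\deg_F i\cdot\deg_F j)^{-1/3},\qquad R\equiv\max_{F\subseteq G}r(F),\qquad \Gamma(G)\equiv R^{3/2}.$$

The sum $r(F)$ is the general Randić index with exponent $-1/3$ (Bollobás and Erdős (1998)). Lemma 1 in Appendix A.1 shows that

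$$N/\sqrt2\;\leqslant\;\Gamma(G)\;\leqslant\; d\sqrt N/2. \tag{1}$$

### 2.2 The number of draws

**Theorem 1** (Lower bound)**.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds for every $G$, every $0<\epsilon\leqslant\epsilon_0$ and every $0<\delta\leqslant1/4$. Suppose an algorithm with $M$ draws $(\epsilon,\delta)$-learns $[K]_G$ from the inside whenever $P$ is uniform on a convex body $K\subseteq[0,1]^d$. Then*

$$M\geqslant c\,\Gamma(G)\,\epsilon^{-3/2}.$$

*Proof.* See Appendix A.2. □

The hard region is a cube in which one face of codimension two is rounded for each panel in a subgraph that attains $R$. In panel $ij$ the rounding has width of order $1/\deg j$ along coordinate $i$ and $1/\deg i$ along coordinate $j$. At these widths, different roundings do not hide one another.

**Theorem 2** (Upper bound)**.** *Let Assumption 1 hold and let $0<\epsilon,\delta\leqslant1/2$. The hull algorithm $(\epsilon,\delta)$-learns $[K]_G$ from the inside provided*

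$$M\geqslant C\,\Gamma(G)\,\epsilon^{-3/2}\,\ln^{7/2}\!\Big(\frac{2N}{\epsilon}\Big)\ln\!\Big(\frac{2N}{\epsilon\delta}\Big).$$

*Proof.* See Appendix A.4. □

Like the bound of MON, this one does not depend on the shape of the region.

### 2.3 Approximating pairwise convex sets

Theorem 2 follows from a geometric statement.

**Theorem 3.** *Let $P$ be log-concave on $\mathbb R^d$ with mean zero, and let $\kappa\geqslant1$. For each $e\in G$ let $L_e\subseteq\mathbb R^2$ be compact and convex, with $0$ in its interior and $-L_e\subseteq\kappa L_e$. Put $L=\{x\mid x_e\in L_e\text{ for all }e\in G\}$. For every $0<\epsilon\leqslant1/2$ there is a polyhedron $Q\supseteq L$ with $P(L)\geqslant(1-\epsilon)P(Q)$ that is defined by at most*

$$C\,\Gamma(G)\,\epsilon^{-1/2}\ln^{7/2}(2N\kappa/\epsilon)$$

*inequalities. Each has the form $u\cdot x_e\leqslant1$ and is valid on $L_e$.*

*Proof.* See Appendix A.3. □

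The obvious construction approximates each $L_e$ by a polygon within a factor $1+\epsilon/d$, since a larger dilation can change probabilities by more than order $\epsilon$. This takes $\sqrt{d/\epsilon}$ sides per panel, or $d^{5/2}\epsilon^{-1/2}$ in total for the complete graph.

We avoid the loss by shrinking $Q$ towards a large subset of $L$ instead of a point. A container argument covers $L$ by few boxes, each of which nearly fits inside half of the panels. One of these boxes has large probability, so moving $Q$ towards it is cheap by log-concavity. In the panels where the box fits, this move absorbs the error of a much coarser polygon.

## 3 Applications to the choice of panels

Suppose the coordinates are impulse responses at different horizons. Table 1 reports $\Gamma(G)$ for several displays. The entries are verified in Appendix A.1.

| Panels | $N$ | $\Gamma(G)$ |
|---|---|---|
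| One horizon against each of the others | $d-1$ | $d-1$ |
| Consecutive horizons | $d-1$ | order $d^{3/2}$ |
| Disjoint pairs | $d/2$ | $(d/2)^{3/2}$ |
| Horizons at most $s$ apart, $1\leqslant s<d$ | order $ds$ | order $d^{3/2}s^{1/2}$ |
| Each of $a$ responses against each of $b$ others | $ab$ | $ab$ |
| All pairs | $d(d-1)/2$ | $d\sqrt N/2$ |

Table 1: Under Assumption 1 and for small $\epsilon$, the worst-case number of draws is $\Gamma(G)\epsilon^{-3/2}$ up to logarithmic factors.

For a band, the worst-case number of draws is proportional to the number of intervals. The analogous statement for panels holds, up to logarithms, for complete and complete bipartite graphs. It fails by a factor $\sqrt d$ for consecutive horizons.

Theorem 2 applies when $\lambda(\cdot)$ is affine, $S$ is convex, and $\theta$ is drawn from a log-concave distribution conditioned on $S$. Examples are an identified set defined by linear inequalities, a Wald ellipse explored with Gaussian draws, and a highest density set of a log-concave posterior.

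The rotation, bootstrap and posterior samplers in the SVAR applications of MON need not satisfy Assumption 1, and the theorem makes no claim about them. For instance, in a two-variable SVAR with fixed reduced form, the rotation draws in a nondegenerate panel lie on the boundary of an ellipse. Their convex hull then has probability zero for every $M$.

## 4 Conclusion

Under log-concave sampling, learning from the inside extends from bands to any collection of convex two-dimensional panels. The worst-case cost rises from $d/\epsilon$ to $\Gamma(G)\epsilon^{-3/2}$, up to logarithmic factors. No algorithm based on the same draws can do substantially better than convex hulls.

Our constants are not optimized, so the results give orders of magnitude and not a numerical stopping rule. We do not know whether the logarithmic factors in $N/\epsilon$ are needed, or what replaces $\Gamma(G)$ for three-dimensional panels.

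## A Appendix A

### A.1 The index $r(F)$

The following inequalities are standard in the study of Randić indices; compare Favaron, Mahéo and Saclé (1993) and Bollobás and Erdős (1998).

**Lemma 1.** *Let $F$ be a nonempty graph on at most $d$ vertices, with degrees $n_i$.*

1. *$|F|/\sqrt2\leqslant r(F)^{3/2}\leqslant d\sqrt{|F|}/2$.*
2. *Some vertex $i$ satisfies $\sum_{j:\,ij\in F}n_j\geqslant(|F|/r(F))^3$.*

*Proof.* We have $\sum_{ij\in F}n_in_j\leqslant\frac12(\sum_in_i)^2=2|F|^2$. Jensen's inequality then gives $r(F)\geqslant|F|(2|F|)^{-1/3}$. By Hölder's inequality,

$$r(F)^{3/2}\leqslant|F|^{1/2}\sum_{ij\in F}(n_in_j)^{-1/2}. \tag{2}$$

The last sum is at most $\frac12\sum_{ij\in F}(1/n_i+1/n_j)\leqslant d/2$. This proves part 1.

Let $\omega$ be the largest of the sums in part 2. By Cauchy–Schwarz,

$$\sum_{ij\in F}\sqrt{n_in_j}=\frac12\sum_i\sqrt{n_i}\sum_{j:\,ij\in F}\sqrt{n_j}\leqslant\frac12\sum_in_i\sqrt\omega=|F|\sqrt\omega .$$

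Jensen's inequality gives $r(F)\geqslant|F|\omega^{-1/3}$, which is part 2. □

Part 1 implies (1). Direct computation shows that the upper bound in (1) is an equality for regular graphs, which gives the third and sixth rows of Table 1. The graphs in the second and fourth rows contain disjoint cliques of size $s+1$ covering at least $d/2$ vertices, with $s=1$ in the second row. These regular subgraphs match the upper bound up to a constant. For a subgraph of the complete $a\times b$ bipartite graph, the sum in (2) is at most $\sqrt{ab}$ by Cauchy–Schwarz. So $r^{3/2}\leqslant ab$, with equality for the whole graph. This gives the first and fifth rows.

### A.2 Proof of Theorem 1

**The region:** Take $F\subseteq G$ with $r(F)=R$, and let $n_i=\deg_F i$. For $e=ij\in F$ put

$$z_e(x)=(1-2n_jx_i,\;1-2n_ix_j),\qquad p_e=1/(n_in_j).$$

With $z_+$ denoting the coordinatewise positive part and $|\cdot|$ the Euclidean norm, define

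$$K=\{x\in[0,1]^d\mid |z_e(x)_+|\leqslant1\text{ for all }e\in F\}.$$

This is a convex body, and it is closed under increasing coordinates within the cube. Let $P$ be uniform on $K$, and let $X\sim P$.

On the cube, constraint $e$ holds whenever one entry of $z_e(x)$ is nonpositive. Hence replacing any $k$ coordinates of a point of $K$ by values in $[1/2,1]$ keeps it in $K$. Conditioning on the other coordinates shows that

$$\text{any $k$ coordinates of $X$ have joint density at most }2^k. \tag{3}$$

Call $e\in F$ *retained* if $p_e^{-2/3}\leqslant8R$. By Lemma 1, the other edges contribute at most $|F|(8R)^{-1/2}\leqslant R/2$ to the sum $R=\sum_ep_e^{1/3}$. From now on, $e$ ranges over retained edges. Set

$$\tau=512\epsilon,\qquad t_e=\tau p_e^{-2/3}/R .$$

Then $\tau/2\leqslant\sum_et_ep_e\leqslant\tau$ and $t_e\leqslant8\tau$. Choose $\epsilon_0$ so that $8\tau\leqslant1/400$.

Let $W_e\subseteq[0,1]^2$ be the set of values of $x_e$ for which

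$$z_e(x)=s(\cos\phi,\sin\phi),\qquad 1-t_e<s<1,\qquad \pi/6\leqslant\phi\leqslant\pi/3 .$$

Its area $a_e$ lies between $t_ep_e/8$ and $t_ep_e/4$, so $\tau/16\leqslant\sum_ea_e\leqslant\tau/4$. Let $W=\{x\in K\mid x_e\in W_e\text{ for some }e\}$.

**The probability of $W$:** Fix $e=ij$. Let $K'\subseteq[0,1]^{d-2}$ be defined by the constraints that involve neither $i$ nor $j$, so that $\operatorname{vol}K\leqslant\operatorname{vol}K'$. For $l\neq i,j$ put

$$b_l=\max\Big\{\frac{\mathbf 1\{il\in F\}}{2n_i},\frac{\mathbf 1\{jl\in F\}}{2n_j}\Big\}.$$

The map $x_l\mapsto b_l+(1-b_l)x_l$ sends $K'$ into itself. Its Jacobian is at least $(1-\frac1{2n_i})^{n_i}(1-\frac1{2n_j})^{n_j}\geqslant1/4$. Any point of its image, completed by any $x_e\in W_e$, lies in $K$. Therefore $P(X_e\in W_e)\geqslant a_e/4$.

We next bound the overlaps. If $e'$ is disjoint from $e$, then (3) gives $P(X_e\in W_e,X_{e'}\in W_{e'})\leqslant16a_ea_{e'}$.

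Suppose instead that $e'=il$, and fix $x_i$. On $W_{e'}$, the number $1-2n_ix_l$ is at least $1/3$, and its square lies in an interval of length $2t_{e'}$. So $x_l$ lies in an interval of length $3t_{e'}/(2n_i)$. By (3), the overlap is at most $12a_et_{e'}/n_i$. There are fewer than $n_i$ such edges, and the same bound applies at $j$.

Counting only points that lie in exactly one of the sets gives

$$P(W)\geqslant\sum_ea_e\Big(\frac14-\frac{24}{400}-4\tau\Big)\geqslant\frac18\cdot\frac{\tau}{16}=4\epsilon. \tag{4}$$

**Every point of $W$ can be cut off cheaply:** Take $x\in W$, with $x_e\in W_e$. Let $u=z_e(x)/|z_e(x)|$ and

$$H_x=\{y\mid u\cdot z_e(y)>1-t_e\}.$$

This halfspace contains $x$. If $y\in K\cap H_x$ and $z=z_e(y)$, then $|z_+|\leqslant1$ and $u\cdot z_+>1-t_e$, so $|z_+-u|^2\leqslant2t_e$. Both entries of $u$ are at least $1/2$, so $z=z_+$. Thus $z$ lies in a rectangle with sides $t_e$ and $2\sqrt{2t_e}$. By (3),

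$$P(H_x)\leqslant3p_et_e^{3/2}=3(\tau/R)^{3/2}\equiv\alpha .$$

The set $K^x=K\setminus H_x$ is a convex body, and $x\notin[K^x]_G$. Its uniform distribution is within total variation distance $\alpha$ of $P$.

**Bound on the number of draws:** Under uniform sampling from $K^x$, the algorithm includes $x$ in its report with probability at most $\delta$. Under $P$ it therefore does so with probability at most $\delta+M\alpha$. Integrating over $x\in W$ gives

$$\mathbb E\,P(W\cap\widehat\lambda_M)\leqslant(1/4+M\alpha)P(W).$$

On the other hand, success under $P$ and (4) give

$$\mathbb E\,P(W\cap\widehat\lambda_M)\geqslant(1-\delta)(P(W)-\epsilon)\geqslant\tfrac9{16}P(W).$$

Hence $M\geqslant5/(16\alpha)=c\,\Gamma(G)\epsilon^{-3/2}$. □

### A.3 Proof of Theorem 3

We use three known facts about log-concave distributions.

* **(F1)** Affine images of log-concave distributions are log-concave. For compact convex sets $A_l$ and positive weights $\eta_l$ summing to one, $P(\sum_l\eta_lA_l)\geqslant\prod_lP(A_l)^{\eta_l}$ (Prékopa (1973)).
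* **(F2)** A log-concave density $g$ on $\mathbb R^k$ with mean zero satisfies $g(0)\geqslant\exp(-k)\sup g$ (Fradelizi (1997)).
* **(F3)** A real log-concave variable $Y$ with mean zero and variance one has density at most $1$, and $\Pr(Y\geqslant0)\geqslant\exp(-1)$ (Lovász and Vempala (2007), Lemmas 5.4 and 5.5).

Let $g$ be the density of $P$ on the linear subspace, of dimension $k\leqslant d$, spanned by its support. For $t\geqslant1$, (F2) gives $g(x)\geqslant g(tx)^{1/t}g(0)^{1-1/t}\geqslant g(tx)\exp(-k(t-1))$. A change of variables yields

$$P(tL)\leqslant\exp(2d(t-1))P(L). \tag{5}$$

In particular $P(L)>0$, because $L$ contains a neighborhood of the origin.

Let $\|\cdot\|_e$ be the norm on $\mathbb R^2$ with unit ball $B_e=L_e\cap(-L_e)$, so that $B_e\subseteq L_e\subseteq\kappa B_e$. On $\mathbb R^d$ use the norm $\|x\|=\max_{e\in G}\|x_e\|_e$, with unit ball $B$. Then $B\subseteq L\subseteq\kappa B$. The polar of $L_e$ is $L_e^\circ=\{u\mid u\cdot y\leqslant1\text{ for all }y\in L_e\}$. Fix

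$$\gamma=\epsilon/(80N),\qquad\ell=\ln(2N\kappa/\epsilon),\qquad\Gamma=\Gamma(G).$$

The first lemma is an off-center version of the classical $\eta^{-1/2}$ bound for polygonal approximation (see Dudley (1974)).

**Lemma 2.** *Let $y\in L_e$ and $0<\eta\leqslant1/2$. There is a polygon $Q_y\supseteq L_e$ with at most $C\ell\eta^{-1/2}$ sides such that $(1-\eta)Q_y+\eta y\subseteq(1+\gamma)L_e$.*

*Proof.* Put $y'=(1-\gamma)y$, so that $\gamma B_e\subseteq L_e-y'\subseteq2\kappa B_e$. Let $Z=(L_e-y')^\circ$. It suffices to find $C\ell\eta^{-1/2}$ points of $Z$ whose convex hull contains $(1-\eta)Z$. Indeed, let $Q_y-y'$ be the polar of these points. Then $Q_y\supseteq L_e$ and $(1-\eta)Q_y+\eta y'\subseteq L_e$. Adding $\eta\gamma y$ proves the lemma.

By John's theorem, after a linear change of variables $Z$ contains the unit disc and lies in the disc of radius $\Lambda=3\kappa/\gamma$. On $[-1,1]$ consider the convex function

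$$\varphi(t)=\max_{z\in Z}(z_1+tz_2),$$

with right derivative $\varphi'$. We have $1\leqslant\varphi\leqslant2\Lambda$ and $|\varphi'|\leqslant\Lambda$. The tangent at a point $a$ with slope $\varphi'(a)$ has the form $t\mapsto z_1+tz_2$ for some $z\in Z$.

Let $t^*$ minimize $\varphi$ on $[-1,1]$. On $[t^*,1)$ the function

$$\psi(t)=t+\ln\varphi(t)+\ln(1+\varphi'(t))$$

is a sum of three nondecreasing right-continuous terms, and its total increase is at most $C\ell$. Put $\beta=\sqrt{\eta/6}$. Split $[t^*,1)$ into at most $C\ell/\beta$ intervals $[a,a')$ on which $\lfloor\psi/\beta\rfloor$ is constant. For $t\in[a,a')$,

$$\begin{aligned}
\varphi(t)-\varphi(a)-\varphi'(a)(t-a)&\leqslant(\varphi'(t)-\varphi'(a))(t-a)\\
&\leqslant2\beta(1+\varphi'(a))(t-a)\\
&\leqslant2\beta\big(\beta+\varphi(t)-\varphi(a)\big)\\
&\leqslant6\beta^2\varphi(t)=\eta\varphi(t).
\end{aligned}$$

Keep the point of $Z$ that gives the tangent at each left endpoint $a$. Treat $(-1,t^*]$ by reflection, and the other three quarters of the directions by rotation. By continuity, the support function of the chosen points is at least $1-\eta$ times that of $Z$ in every direction. □

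The second lemma is the main step.

**Lemma 3.** *Let $E\subseteq G$ have $m\geqslant1$ edges. Then $L$ is the union of at most $\exp(C\ell^2\Gamma^2/m^2)$ compact convex sets $A$, each with the following property. For at least $m/2$ edges $e\in E$ there is a rectangle $T\subseteq(1+3\gamma)L_e$ such that $\pi_eA\subseteq T+\gamma B_e$.*

*Proof.* Recall that $\Gamma^2=R^3$. Rectangles may be degenerate.

**Fixing a few coordinates:** A panel may be extremely thin along a diagonal, so that its bounding rectangle is far larger than the panel. We first remove this problem.

Let $n_i=\deg_E i$ and $\omega=(m/(8R))^3$. Call $ij\in E$ *heavy* if $n_in_j\geqslant\omega$. Every other edge contributes more than $8R/m$ to $r(E)\leqslant R$, so at most $m/8$ edges are not heavy.

For an ordered pair $(i,j)$ with $e=ij\in E$, let $s_{ij}$ be the largest $t$ such that the point with $x_i=t$, $x_j=0$ lies in $B_e$. Given a set $J$ of coordinates, call $(i,j)$ *tame* if some $a\in J$ has $ia\in E$ and $s_{ia}\leqslant s_{ij}$.

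Put each coordinate $a$ in $J$ independently with probability $\min\{1,48n_a/\omega\}$. Then $\mathbb E|J|\leqslant96m/\omega$. List the heavy neighbors $a$ of $i$ in increasing order of $s_{ia}$. Each is chosen with probability at least $\min\{1,48/n_i\}$. Only those listed before the first chosen one can give a pair that is not tame, and their expected number is at most $n_i/48$. The sum over $i$ is at most $m/24$.

By Markov's inequality, some $J$ has $|J|\leqslant288m/\omega=C\Gamma^2/m^2$ and leaves at most $m/8$ heavy pairs that are not tame. Fix this $J$. The set $E'$ of edges that are tame in both directions has $|E'|\geqslant3m/4$.

Give $\mathbb R^J$ the quotient norm $\zeta\mapsto\min\{\|x\|\mid x_J=\zeta\}$. By the usual volume bound, the projection of $L$ on $\mathbb R^J$ contains a $\gamma$-net with at most $(1+2\kappa/\gamma)^{|J|}$ points. Since $L+\gamma B\subseteq(1+\gamma)L$, every point of $L$ is within distance $\gamma$ of one of the slices

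$$D=\{x\in(1+\gamma)L\mid x_J=\zeta\},\qquad\zeta\text{ in the net}.$$

Fix one slice. Its points have norm at most $2\kappa$. If $(i,j)$ is tame through $a\in J$ and $x,y\in D$, then $x_a=y_a$, so $|x_i-y_i|\leqslant4\kappa s_{ia}\leqslant4\kappa s_{ij}$. Consequently the tightest band $[D]$ around $D$ satisfies

$$\pi_e[D]\subseteq10\kappa B_e\qquad\text{for all }e\in E'. \tag{6}$$

**A potential for each corner:** A *side* is a pair $v=(i,\sigma)$ with $\sigma=\pm1$. Write $x_v=\sigma x_i$. A vector $h$ of $2d$ heights defines the box $\{x\mid x_v\leqslant h_v\text{ for all }v\}$. We start with the heights of $[D]$ and only ever lower them.

A *corner* is a pair $f=\{v,w\}$ of sides $v=(i,\sigma)$ and $w=(j,\sigma')$ with $ij\in E'$. There are at most $4m$ corners.

For $e=ij\in E'$, take a $\gamma/(10\kappa)$-net $U_e\subseteq L_e^\circ$ in the norm dual to $\|\cdot\|_e$. Since $L_e^\circ$ lies in the dual unit ball, we can take $|U_e|\leqslant(21\kappa/\gamma)^2$. Assign each $u\in U_e$ to one corner of $e$ with $\sigma u_i\geqslant0$ and $\sigma'u_j\geqslant0$. Define

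$$V_f(h_v,h_w)=\sum_{u\text{ assigned to }f}\big(|u_i|h_v+|u_j|h_w-1-\gamma\big)_+ .$$

This function is continuous and nondecreasing in both heights. Call $f$ *active* if $V_f>\gamma$. Say that a step *halves* $f$ if $f$ is active before the step and $V_f$ falls by at least one half. By (6), initially $V_f\leqslant10\kappa|U_e|$. So each corner can be halved at most $C\ell$ times, and the total number of halvings is at most an integer $q\leqslant Cm\ell$.

If $x\in D$ lies in the current box, then

$$V_f(x_v,h_w)+V_f(h_v,x_w)\leqslant V_f(h_v,h_w). \tag{7}$$

To check this, fix $u$, and let $\xi_1,\xi_2,\xi$ be the three expressions whose positive parts appear. Then $\xi_1,\xi_2\leqslant\xi$, and $\xi_1+\xi_2=\xi+(u\cdot x_e-1-\gamma)\leqslant\xi$. Hence $(\xi_1)_++(\xi_2)_+\leqslant\xi_+$.

For an active corner $f=\{v,w\}$ define

$$b_{f,v}=\sup\{t\mid V_f(t,h_w)\leqslant V_f(h_v,h_w)/2\}\in[-\infty,h_v),$$

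and define $b_{f,w}$ symmetrically. Lowering $h_v$ to any real number at most $b_{f,v}$ halves $f$. By (7), every $x\in D$ in the current box has

$$x_v\leqslant b_{f,v}\quad\text{or}\quad x_w\leqslant b_{f,w}. \tag{8}$$

**The container algorithm:** Given $x\in D$, repeat the following step as long as the number $k$ of active corners is at least $m/4$.

For each side $v$ that belongs to $k_v\geqslant1$ active corners, let $t_v$ be the $\lceil k_v/3\rceil$-th largest of the numbers $b_{f,v}$. If $t_v$ is finite, lowering $h_v$ to $t_v$ halves at least $k_v/3$ corners. Also, fewer than $k_v/3$ active corners at $v$ have $b_{f,v}>t_v$. Since $\sum_vk_v=2k$, at least $k/3\geqslant m/12$ active corners $\{v,w\}$ have both $b_{f,v}\leqslant t_v$ and $b_{f,w}\leqslant t_w$. For these corners, (8) gives

$$x_v\leqslant t_v\quad\text{or}\quad x_w\leqslant t_w. \tag{9}$$

By averaging, we can select one side of each coordinate so that at least a quarter of these corners use only selected sides. They form a graph $\Omega$ on the sides that is isomorphic to a subgraph of $G$ and has at least $m/48$ edges. Since $r(\Omega)\leqslant R$, Lemma 1 gives a side $v$ with

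$$\sum_{w:\,vw\in\Omega}k_w\;\geqslant\sum_{w:\,vw\in\Omega}\deg_\Omega w\;\geqslant\;\Big(\frac{m}{48R}\Big)^3\equiv\omega'.$$

Choose $\Omega$ and $v$ by a fixed rule that depends on $h$ but not on $x$. Then:

* If $x_v\leqslant t_v$, lower $h_v$ to $t_v$.
* Otherwise take a *large step*: lower $h_w$ to $t_w$ for every neighbor $w$ of $v$ in $\Omega$.

By (9), the point $x$ stays in the box, and in particular the new heights are finite. Every step halves at least one corner. A large step halves at least $\omega'/6$ distinct corners, because each corner has two sides. So there are at most $q$ steps, of which at most $6q/\omega'\leqslant C\ell\Gamma^2/m^2$ are large.

**Counting the boxes:** The final box is determined by the slice and by the positions of the large steps. The total number of final boxes is therefore at most

$$(1+2\kappa/\gamma)^{|J|}\,(q+1)^{6q/\omega'}\leqslant\exp(C\ell^2\Gamma^2/m^2).$$

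A final box has fewer than $m/4$ active corners, so at least $m/2$ edges $e\in E'$ have none. Let $T$ be the projection of the box on such a panel. Then $u\cdot y\leqslant1+2\gamma$ for all $y\in T$ and $u\in U_e$. By (6) and the choice of the net, $u\cdot y\leqslant1+3\gamma$ for all $u\in L_e^\circ$. Thus $T\subseteq(1+3\gamma)L_e$.

The sets $A=L\cap(\text{final box}+\gamma B)$ cover $L$ and have the required property. □

*Proof of Theorem 3.* Start with $E_1=G$. Given a nonempty $E_l$, apply Lemma 3 and take a set $A_l$ of largest probability in the cover. Then

$$P(A_l)\geqslant\exp(-H_l)P(L),\qquad H_l\equiv C\ell^2\Gamma^2/|E_l|^2 .$$

By (1) we may assume $H_l\geqslant1$. Let $E_l^*\subseteq E_l$ be the edges for which $A_l$ has a rectangle as in Lemma 3, and put $E_{l+1}=E_l\setminus E_l^*$. The process stops after $n\leqslant1+\log_2N$ rounds. Set

$$\eta_l=\frac{\epsilon}{4nH_l},\qquad\eta=\sum_l\eta_l\leqslant\frac\epsilon4 .$$

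Take $e\in E_l^*$ with its rectangle $T$. Put $T'=T/(1+3\gamma)\subseteq L_e$, so that $\pi_eA_l\subseteq T'+4\gamma L_e$. Apply Lemma 2 with $\eta_l$ to each of the four vertices of $T'$, and let $Q_e$ be the intersection of the four polygons. By convexity, $(1-\eta_l)Q_e+\eta_lT'\subseteq(1+\gamma)L_e$. Hence

$$(1-\eta_l)Q_e+\eta_l\,\pi_eA_l\subseteq(1+5\gamma)L_e. \tag{10}$$

Define $Q=\{x\mid x_e\in Q_e\text{ for all }e\in G\}$. Its inequalities are valid on the sets $L_e$, and they can be written in the stated form because $0$ is interior to $L_e$. Their number is at most

$$\sum_{l=1}^nC|E_l|\,\ell\,\eta_l^{-1/2}\leqslant Cn^{3/2}\ell^2\,\Gamma\epsilon^{-1/2}\leqslant C\ell^{7/2}\,\Gamma\epsilon^{-1/2}.$$

All the sets $A_l$ lie in the convex set $Q$. So $(1-\eta)Q+\sum_{l'}\eta_{l'}A_{l'}$ is contained in $(1-\eta_l)Q+\eta_lA_l$ for each $l$. Every edge belongs to some $E_l^*$, and therefore (10) gives

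$$(1-\eta)Q+\sum_l\eta_lA_l\subseteq(1+5\gamma)L .$$

Since $d\leqslant2N$, we have $10d\gamma\leqslant\epsilon/4$. Now (5) and (F1) yield

$$\exp(\epsilon/4)P(L)\geqslant P(Q)^{1-\eta}\prod_lP(A_l)^{\eta_l}\geqslant P(Q)^{1-\eta}P(L)^{\eta}\exp(-\epsilon/4).$$

As $P(L)>0$ and $\eta\leqslant1/2$, it follows that $P(L)\geqslant\exp(-\epsilon)P(Q)\geqslant(1-\epsilon)P(Q)$. □

### A.4 Proof of Theorem 2

Translate so that $X\sim P$ has mean zero. Put

$$\ell_0=\ln(2N/\epsilon),\qquad\alpha=\frac{c_0\,\epsilon^{3/2}}{\Gamma\,\ell_0^{7/2}},\qquad\kappa=4\alpha^{-1/2},$$

where the absolute constant $c_0\leqslant1/10$ is chosen below.

**A deep set in each panel:** Call $e$ *nondegenerate* if $X_e$ has a nonsingular covariance matrix. For such an $e$ and each $u$ with $\operatorname{Var}(u\cdot X_e)=1$, define $q_e(u)$ by $P(u\cdot X_e>q_e(u))=\alpha$. By (F1), (F3) and Chebyshev's inequality, $1/4\leqslant q_e(u)\leqslant\alpha^{-1/2}$. Hence

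$$L_e=\{y\mid u\cdot y\leqslant q_e(u)\text{ for all such }u\}$$

is compact and convex, has $0$ in its interior, and satisfies $-L_e\subseteq\kappa L_e$. Every halfplane whose boundary meets $L_e$ has probability at least $\alpha$.

The polar $L_e^\circ$ is the closed convex hull of the points $u/q_e(u)$. By Carathéodory's theorem, each point of their convex hull is a convex combination of three of them. A union bound, with Fatou's lemma for limit points, gives

$$P(v\cdot X_e>1)\leqslant3\alpha\qquad\text{for all }v\in L_e^\circ. \tag{11}$$

If $e$ is degenerate, then $X_e$ is either constant or has a density on a line. Let $L_e$ be that constant, or the segment between the $\alpha$ and $1-\alpha$ quantiles. Then $P(X_e\notin L_e)\leqslant2\alpha$.

**Most points are deep in every panel:** Apply Theorem 3, with accuracy $\epsilon/4$, to the nondegenerate edges (if there are any) and the coordinates they use. The resulting polyhedron has at most

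$$n_0=C\,\Gamma\epsilon^{-1/2}\ln^{7/2}(8N\kappa/\epsilon)$$

inequalities. By (11), its probability is at least $1-3n_0\alpha$. So $L=\{x\mid x_e\in L_e\text{ for all }e\in G\}$ satisfies

$$P(L)\geqslant1-\epsilon/4-(3n_0+2N)\alpha .$$

Since $1\leqslant\Gamma\leqslant N^{3/2}$, we have $\ln(8N\kappa/\epsilon)\leqslant C\ell_0\ln(1/c_0)$. Together with (1), this gives $(3n_0+2N)\alpha\leqslant Cc_0\ln^{7/2}(1/c_0)\,\epsilon$. Fix $c_0$ so that this is at most $\epsilon/4$. Then $P(L)\geqslant1-\epsilon/2$.

**Deep points are learned:** Fix $x\in L$ and a nondegenerate panel $e$. Suppose $x_e$ is outside the hull of the projected draws. Then, for some draw, all the other draws lie weakly to the left of the directed line from $x_e$ through it. The open halfplane to the right has probability at least $\alpha$. So this event has probability at most $M(1-\alpha)^{M-1}$. In a degenerate panel the corresponding probability is at most $2(1-\alpha)^M$.

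Let $\widehat\lambda_M$ be the report of the hull algorithm. By Fubini's theorem,

$$\mathbb E\,P(L\setminus\widehat\lambda_M)\leqslant NM(1-\alpha)^{M-1}\leqslant\epsilon\delta/2$$

whenever $M\geqslant C\alpha^{-1}\ln(2N/(\alpha\epsilon\delta))$. Because $\ln(1/\alpha)\leqslant C\ell_0$, the hypothesis of the theorem ensures this.

By Markov's inequality, $P(L\setminus\widehat\lambda_M)<\epsilon/2$ with probability at least $1-\delta$. On that event $P([K]_G\setminus\widehat\lambda_M)<\epsilon$. Finally, $\widehat\lambda_M\subseteq[K]_G$ almost surely, since the draws lie in $K$. □
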